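# On Channels with Action-Dependent States and State-Only Common Reconstruction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a channel with action-dependent states, known non-causally at the channel encoder, whose decoder recovers a message and estimates the state. The common reconstruction (CR) constraint requires that the encoder can reproduce this estimate. This work asks which rates are possible when the estimate must be reproducible from the state sequence alone, without the message. For the scalar Gaussian channel with quadratic distortion, the capacity-distortion function is obtained for all positive powers, noise variances and distortion levels. At feasible distortions below the state power, withholding the message is free if and only if the rate attainable with the message is at most the capacity of the channel from actions to states. For finite alphabets, we give inner and outer bounds. They yield the capacity when the state determines the action and the output depends on the channel input. We also show that the known single-letter CR formula can exceed the state-only capacity by an arbitrarily large amount. The general finite-alphabet problem is left open, and is shown to contain the primitive relay channel up to an arbitrarily small error in capacity.

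## I. Introduction

In the model of [1], an encoder first shapes the channel state through a message-dependent action sequence. It then observes the state and selects the channel input. Ahmadi and Simeone [2] further required the decoder to estimate the state under the CR constraint of Steinberg [3], and gave the capacity-distortion-cost function as

$$\max\ I(U;Y)-I(U;S|A),\tag{1}$$

where the estimate is a function of $U$.

Several related problems have been studied. Reference [4] considers recovery of the channel input and identifies a "two-stage coding condition", while [5] treats state estimation with strictly causal state knowledge. The Gaussian capacity without estimation follows from [6], [7]. Reference [8] reports discrete and Gaussian characterizations with an additional private message and CR between channel encoder and decoder. Reference [9] treats a fading channel without actions, with an encoder estimate that may use the message.

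In this paper, we take up a question raised by the code definition in [2]. There, the function that reproduces the estimate has the state sequence as its *only* argument. The scheme behind (1), however, forms the estimate from a codeword that depends on the message. We call these two requirements *state-only* and *message-aided* CR. State-only CR has an operational meaning of its own: a sensor or auditor that observes the state knows the decoder's estimate without being told the data. Actions make the question delicate, since they pass part of the message to such an observer. We are not aware of an earlier determination of the state-only capacity, and we show that it is not given by (1).

Sec. II treats finite alphabets, where the observer of the state turns out to act as a relay. Accordingly, our scheme adds a Gel'fand–Pinsker layer to the mixed relaying strategy of [10, Theorem 7], and our outer bound is close in form and technique to that of [11]. Sec. III contains the main result, which is the solution of the Gaussian example of [2] under state-only CR. Its converse relies on an extremal inequality of Geng and Nair [12].

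## II. Transmission of Data and Action-Dependent State with State-Only Common Reconstruction

The model is given in Sec. II-A and the bounds in Sec. II-B. Sec. II-C relates the problem to the relay channel.

### A. System Model

We are given finite alphabets, memoryless channels $p(s|a)$ and $p(y|x,s,a)$, a cost $\gamma(a,x)\ge0$ and a distortion metric $d(s,\hat s)\in[0,D_{max}]$. The message $M$ is uniform on $[1,2^{nR}]$. Logarithms are in base 2.

**Definition 1.** An $(n,R,D,\Gamma,\epsilon)$ code consists of encoders $A^n=g_1(M)$ and $X^n=g_2(M,S^n)$, decoders $\hat M=h_1(Y^n)$ and $\hat S^n=h_2(Y^n)$, and a reconstruction function $\psi$, such that

$$\Pr[\hat M\ne M]\le\epsilon,\qquad \Pr[\psi\ne\hat S^n]\le\epsilon,$$

$$\frac1n\sum_{i=1}^n\mathrm E[d(S_i,\hat S_i)]\le D+\epsilon,\qquad\frac1n\sum_{i=1}^n\mathrm E[\gamma(A_i,X_i)]\le\Gamma+\epsilon.$$

The code is *state-only* if $\psi=\psi(S^n)$, and *message-aided* if $\psi=\psi(M,S^n)$. A rate is achievable if such codes exist for every $\epsilon>0$ and all large $n$. The suprema of the achievable rates are $C_s(D,\Gamma)$ and $C_m(D,\Gamma)$, respectively.

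Throughout, $\delta(\epsilon)$ denotes a quantity that vanishes with $\epsilon$, for $n\ge1/\epsilon$.

### B. Capacity-Distortion-Cost Function

Let $\mathcal P$ be the set of joint pmfs $p(a)p(s|a)p(u,x|a,s)p(y|x,s,a)$, together with a variable $V$ and a map $\phi$, such that $A$ and $V$ are functions of $U$ and

$$\mathrm E[d(S,\phi(V))]\le D,\qquad\mathrm E[\gamma(A,X)]\le\Gamma.$$

For any function $B$ of $U$, define

$$\Delta(B)=I(U;Y|B)-I(U;S|B),\qquad\Delta_0=I(U;Y)-I(U;S).$$

The objective in (1) equals $I(A;S)+\Delta_0$.

**Proposition 2.** *Fix an element of $\mathcal P$ and a function $T$ of $V$ satisfying the Markov chains $T-A-S$ and $V-(T,S)-A$. Assume that $\Delta(A,T)>0$ or that $V=T$. Then state-only codes achieve every nonnegative rate*

$$R<I(A;S)+\min\{\Delta_0,\Delta(T),\Delta(V)\}.\tag{2}$$

*If also $A$ is a function of $T$ and $V=U$, message-aided codes achieve every nonnegative rate $R<I(A;S)+\Delta_0$.*

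**Proposition 3.** *If $R$ is achievable by state-only codes, then some element of $\mathcal P$ satisfies*

$$R\le I(A;S)+\min\{\Delta_0,\Delta(V)\}\quad\text{and}\quad\Delta(A)\ge0.\tag{3}$$

*With $N_0=|\mathcal A||\mathcal S||\mathcal X|$, one can take $|\mathcal V|\le N_0+2$ and $|\mathcal U|\le N_0(N_0+2)$.*

The proofs are in Appendices A and B. The term $\Delta(V)$ is what (1) misses. At most $I(A;S)$ bits of the message per symbol can influence the estimate, and the rest must be sent on top of it.

**Proposition 4.** *Assume that the pmfs $p(\cdot|a)$ have disjoint supports. Assume also that $p(y|x,s,a)$ depends on $x$ for some pair $(a,s)$ with $p(s|a)>0$. Then*

$$C_s(D,\Gamma)=\max\ H(A)+\min\{\Delta_0,\Delta(V)\},\tag{4}$$

*where the maximum is over the elements of $\mathcal P$ with $\Delta(A)\ge0$, provided that it is positive. Otherwise, no positive rate is achievable.*

*Proof:* The converse is Proposition 3. Since $A$ is a function of $S$, Proposition 2 applies with constant $T$, and gives (4) if $\Delta(A)>0$.

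To handle $\Delta(A)=0$, let $(a,s)$ be the pair in the assumption. Consider the pmf with constant action $a$, in which $U$ is a fair bit, independent of $S$, that switches between two distinguishable inputs when $S=s$ and has no effect otherwise. It has $\Delta(A)>0$. Mix it into the maximizer with a small weight, and include the mixing variable in $V$ and $U$. The quantity

$$\Delta(A)=H(S|U)-H(Y|U)+H(Y|A)-H(S|A)$$

is concave under such mixing, and so becomes positive. Rate, cost and distortion change by arbitrarily small amounts. ∎

**Remark 5.** Without actions, (4) is the maximum of

$$\min\{I(U;Y)-I(U;S),\ I(U;Y|V)-I(U;S|V)\},$$

with the estimate a function of $V$. The same expression appears in [13, eq. (24)] as a secrecy rate, if the eavesdropper there observes the state.

The constraint $\Delta(A)\ge0$ is the two-stage condition of [4]. It is absent from (1), but is needed for message-aided codes too. For instance, if $Y=A$ and $S$ is independent of $A$, the decoder learns nothing about the state, whereas (1) lets it trade rate for distortion.

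### C. A Relay Example

Consider a primitive relay channel [14], in which the sender transmits $A$, and the relay and destination receive $S'$ and $Y'$ according to $p(s',y'|a)$. The relay has a noiseless link of rate $\log L$ to the destination, where $L\ge2$ is an integer. Let $C_r$ be its capacity.

We build an action-dependent channel with no cost constraint as follows.

- The state is $S=(S',N_1,\dots,N_L)$. The "registers" $N_j$ are i.i.d. uniform on $[1,q]$ and independent of $(A,S')$.
- The input is $X\in[1,L]$, and the output is $Y=(Y',X,N_X)$ with $Y'\sim p(y'|s',a)$.
- An estimate is a pair $(j,\hat n)$. Its distortion is $0$ if $N_j=\hat n$, and $1$ otherwise.

**Proposition 6.** *Let $q\ge L^2$ and $\theta=\log L/\log q$, and let $H_b$ be the binary entropy function. Then*

$$C_r\le C_s(0)\le C_r+H_b(\theta)+\theta\log L.\tag{5}$$

*In contrast, at $D=0$ both $C_m$ and (1) are at least $\max_{p(a)}I(A;Y')+\log L$.*

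*Proof:* Given a relay code, let $X^n$ be the relay's message and use the estimates $(X_i,N_{i,X_i})$. These are functions of $S^n$ and are visible in $Y^n$, so $C_s(0)\ge C_r$. A message-aided code can use the same estimates while $X^n$ carries fresh data. For (1), take $U=(A,X,N_X)$ with $X$ uniform and independent of $(A,S)$.

For the upper bound, write $K=\psi(S^n)=(J_i,\hat N_i)_{i=1}^n$. Let $\beta$ be the expected fraction of times at which $X_i\ne J_i$. Let $E_i$ indicate the event $\hat N_i\ne N_{i,J_i}$, so that $\sum_i\mathrm E[E_i]\le2n\epsilon$. The array $N^n$ of all registers is independent of $\Omega=(M,S'^n,Y'^n)$, and

$$n(1+\beta)\log q-n\delta(\epsilon)\overset{(a)}\le I(N^n;Y^n,K|\Omega)\overset{(b)}\le n\log L+n\log q+n\delta(\epsilon).$$

Here (a) holds because $H(E^n)\le n\delta(\epsilon)$, and because $(Y^n,K,E^n)$ reveals one register at every time and a second one whenever $X_i\ne J_i$ and $E_i=0$. Step (b) uses Fano's inequality $H(K|Y^n)\le n\delta(\epsilon)$. Hence $\beta\le\theta+\delta(\epsilon)$. Next,

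$$\begin{aligned}nR&\le I(M;Y'^n,X^n|N^n)+n\delta(\epsilon)\\&\le I(M;Y'^n,J^n|N^n)+H(X^n|J^n)+n\delta(\epsilon)\\&\overset{(c)}\le n\big(C_r+H_b(\beta)+\beta\log L+\delta(\epsilon)\big).\end{aligned}$$

For (c), fix $N^n$. Then $J^n$ is a function of $S'^n$ with at most $L^n$ values. The channel from $M$ to $(Y'^n,J^n)$ can therefore be realized with $n$ uses of the relay channel, and its mutual information is at most $nC_r$. The remaining term is bounded by Fano's inequality. Since $\theta\le1/2$, (5) follows. ∎

**Remark 7.** As $q\to\infty$, we have $C_s(0)\to C_r$. A general formula for $C_s$ would thus determine the capacity of these relay channels. Taking $|\mathcal A|=1$ gives $C_s(0)\to0$, while (1) is at least $\log L$. The gap to (1) is therefore unbounded even without actions.

## III. Gaussian Channels with Action-Dependent States

We describe the model in Sec. III-A and solve it in Sec. III-B. Sec. III-C gives an explicit form of the solution and an example.

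### A. System Model

As in [2, Sec. II-C], let

$$S=A+W,\qquad Y=X+S+Z,$$

with independent $W\sim\mathcal N(0,\sigma_W^2)$ and $Z\sim\mathcal N(0,\sigma_Z^2)$. The distortion is quadratic. The expected average powers of $A^n$ and $X^n$ are at most $P_A+\epsilon$ and $P_X+\epsilon$. We assume $P_A,P_X,\sigma_W^2,\sigma_Z^2,D>0$ and write $C_s(D)$ and $C_m(D)$. The state power and the capacity of the action channel are

$$d_0=P_A+\sigma_W^2,\qquad C_A=\tfrac12\log(d_0/\sigma_W^2).$$

**Definition 8.** A *layering* consists of levels $d_0\ge d_1\ge d_2>d_3=0$ and real numbers $x_0,x_1,x_2$ with $\sum_jx_j^2\le P_X$. For $j=0,1,2$, set

$$s_j=\sqrt{d_j-d_{j+1}},\qquad\nu_j=\sigma_Z^2+\sum_{k=j}^2(s_k+x_k)^2,\qquad r_j=\nu_j/d_j.$$

A layering describes the variables $S=\sum_js_jG_j$ and $X=\sum_jx_jG_j$, where the $G_j$ are i.i.d. standard normal. The numbers $d_j$ and $\nu_j$ are the variances of $S$ and $Y$ given the first $j$ layers.

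### B. Capacity-Distortion Function

Define the following two maxima over layerings:

$$R_m(D)=C_A+\max\Big\{\tfrac12\log\frac{r_0}{r_2}:\ d_1=\sigma_W^2,\ d_2\le D,\ r_1\ge r_2\Big\},\tag{6}$$

$$R_s(D)=C_A+\max\Big\{\tfrac12\log\frac{\min\{r_0,r_1\}}{r_2}:\ d_1\le D,\ d_2\le\sigma_W^2\Big\}.\tag{7}$$

Both are attained when feasible, since the objectives tend to $-\infty$ as $d_2\to0$.

**Proposition 9.** *If no layering is feasible in (6), then no rate, not even zero, is achievable by either type of code. Otherwise,*

$$C_s(D)=\min\{R_m(D),R_s(D)\}\qquad\text{and}\qquad C_m(D)=R_m(D).$$

The formula for $C_m$ serves as a benchmark; the formula for $C_s$ is our main result. The converse is in Appendix C.

*Proof of achievability:* We use Proposition 2, whose proof also covers jointly Gaussian variables. In each case below, the conditional variances of $S$ and $Y$ given $U$ are $d_2$ and $\nu_2$. Hence

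$$\Delta(B)=\tfrac12\log(r_B/r_2),\qquad\text{where } r_B=\mathrm{var}(Y|B)/\mathrm{var}(S|B).$$

We take $\phi(V)=\mathrm E[S|V]$.

First take a maximizer of (6), and set $T=G_0$, $A=s_0G_0$ and $V=U=(G_0,G_1)$. Increasing $|s_1+x_1|$ by an arbitrarily small amount makes $r_1>r_2$, and the extra power is absorbed by $\epsilon$. Then $\Delta(A,T)=\Delta(T)>0$ and $\Delta(V)=0$. It follows that

$$C_m(D)\ge R_m(D),\qquad C_s(D)\ge\min\{R_m(D),C_A\}.\tag{8}$$

It remains to achieve $R_s(D)$ when $R_s(D)>C_A$. Take a maximizer of (7), which has $\min\{r_0,r_1\}>r_2$. Choose $j\in\{0,1\}$ with $d_j>\sigma_W^2\ge d_{j+1}$, and split that layer as

$$G_j=\sqrt\tau\,G'+\sqrt{1-\tau}\,G'',\qquad\tau=(d_j-\sigma_W^2)/s_j^2,$$

with $G',G''$ independent and standard normal.

- If $j=0$, set $T=G'$, $A=s_0\sqrt\tau\,G'$, $V=(G',G'')$ and $U=(V,G_1)$. The ratio $r_T$ lies between $r_0$ and $r_1$. Hence $\Delta(A,T)=\Delta(T)\ge R_s(D)-C_A>0$.
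- If $j=1$, set $T=V=G_0$, $A=s_0G_0+s_1\sqrt\tau\,G'$ and $U=(G_0,G',G'')$.

In both cases $A$ has power $P_A$, and $S-A$ is independent of $(A,T)$ with variance $\sigma_W^2$. Both Markov chains hold, the distortion is $d_1\le D$, and the right-hand side of (2) equals $R_s(D)$. ∎

**Proposition 10.** *Assume that (6) is feasible. If $C_m(D)\le C_A$ or $D\ge d_0$, then $C_s(D)=C_m(D)$. If $C_m(D)>C_A$ and $D<d_0$, then*

$$C_A\le C_s(D)<C_m(D).$$

*Proof:* For $D\ge d_0$, the zero estimate suffices. In view of (8), only the strict inequality remains.

Suppose instead that $R_s(D)\ge R_m(D)>C_A$ and $D<d_0$. Take a maximizer of (7), which has $r_0>r_2$. Let $s=\sqrt{d_0-d_2}$ and $x=\sqrt{x_0^2+x_1^2}$. Form a new layering with the same $d_2$ and $x_2$, with $d_1'=\sigma_W^2$, and with $x_j'=(x/s)s_j'$ for $j=0,1$. By the triangle inequality,

$$\nu_0'=\nu_2+(s+x)^2\ge\nu_0.$$

The three points $(d_j',\nu_j')$ are collinear and $r_0'>r_2$, so $r_1'\ge r_2$. The new layering is thus feasible in (6), and

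$$R_m(D)\ge C_A+\tfrac12\log(r_0'/r_2).$$

If $\nu_0'>\nu_0$, this exceeds $R_s(D)$. If $\nu_0'=\nu_0$, then $(x_0,x_1)$ is proportional to $(s_0,s_1)$, and the original three points are collinear. Then $d_1<d_0$ and $r_0>r_2$ give $r_1<r_0$, and again $R_m(D)>R_s(D)$. Both cases are contradictions. ∎

**Remark 11.** By (6), message-aided codes attain the unconstrained capacity at distortion $\sigma_W^2$. If that capacity exceeds $C_A$, Proposition 10 shows that state-only codes attain it only at the trivial distortions $D\ge d_0$.

The relay difficulty of Sec. II-C is avoided here because the variances $d_1$ and $\sigma_W^2$ are always ordered. One can therefore make either the action a function of $V$, or $V$ a degraded version of the action.

### C. A Numerical Example

For $D\le\sigma_W^2$ and rates above $C_A$, the solution has a simple form. The actions carry $C_A$ bits per symbol, and all the power that the estimate does not need goes to dirty paper coding.

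**Proposition 12.** *Let $D\le\sigma_W^2$. Suppose that some $P>0$ and real $b,c$ satisfy*

$$D\big[(1+b)^2-(1-c)^2\big]\ge P+\sigma_Z^2,\qquad b^2(d_0-D)+c^2D+P\le P_X.\tag{9}$$

*Then $C_s(D)=C_A+\frac12\log(1+P^*/\sigma_Z^2)$, where $P^*$ is the largest such $P$.*

*Proof:* Let $S=\hat S+E$ and $X=b\hat S-cE+G$, where $\hat S,E,G$ are independent Gaussian variables with variances $d_0-D$, $D$ and $P$. Take

$$G_0\propto\hat S,\qquad G_1\propto G+\frac{P(1-c)}{P+\sigma_Z^2}E,$$

and let $G_2$ complete the basis. Costa's calculation [15] gives $r_1/r_2=1+P/\sigma_Z^2$. The first inequality in (9) says that $r_0\ge r_1$. Hence $R_s(D)$ is at least the claimed value. In particular $R_s(D)>C_A$, so $C_s(D)=R_s(D)$ by the proof of Proposition 9.

Conversely, take a maximizer of (7) and let $V=G_0$. If $r_1>r_0$, adjoin to $V$ a noisy copy of $G_1$ chosen so that $r_V=r_0$. In either case $r_V\le r_0$, and

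$$R_s(D)-C_A=\Delta(V)\le I(X;Y|V,S)=\tfrac12\log\big(1+\mathrm{var}(X|V,S)/\sigma_Z^2\big).$$

Add to $V$ independent Gaussian noise, with covariance proportional to that of $V$, until $\mathrm{var}(S|V)=D$. This moves the conditional covariance of $(S,X)$ along a segment toward the unconditional one. It preserves $r_V\le r_0$ and does not decrease $P=\mathrm{var}(X|V,S)$. Finally, replace the component $\mathrm E[X|V]$ of $X$ by the nonnegative multiple of $\mathrm E[S|V]$ with the same power. This does not decrease $r_0$ and leaves $r_V$ unchanged. The result satisfies (9). ∎

Take $P_A=P_X=\sigma_W^2=\sigma_Z^2=1$, as in [2, Fig. 3], so that $C_A=1/2$. Let $D=1$. Combining the inequalities in (9) with weights 1 and 3 gives

$$4P\le2+(2b-2b^2)+(2c-4c^2)\le11/4,$$

and equality is feasible with $b=1/2$ and $c=1/4$. Therefore

$$C_s(1)=\tfrac12\log\tfrac{27}{8}\approx0.877.$$

In comparison, the layering $d_1=d_2=1$, $(x_0,x_1,x_2)=(0.8,0,-0.6)$ gives $C_m(1)>0.96$.

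## Concluding Remarks

Requiring that the state alone determine the decoder's estimate changes the capacity of an action-dependent channel. We have found this capacity for the scalar Gaussian model and for a class of finite-alphabet channels in which the state reveals the action. In the Gaussian model, the requirement starts to cost rate exactly at the capacity of the action channel. For general finite alphabets we have only bounds, and Proposition 6 shows that an exact solution must also cover the primitive relay channel.

## Appendix A: Proof of Proposition 2

Fix a small $\delta>0$. Split the message into $(M_0,M_1)$ with rates

$$R_0=\min\{R,[I(T;S)-\delta]^+\},\qquad R_1=R-R_0.$$

Let indices $k$ and $l$ have rates $R_k=I(V;S|T)+2\delta$ and $R_l=I(U;S|A,V)+2\delta$. The index $k$ is omitted if $V=T$.

*Codebook.* Draw $t^n(m_0)$ i.i.d. from $p(t)$. Superimpose on it, independently, $a^n(m_0,m_1)$ from $p(a|t)$ and $v^n(m_0,k)$ from $p(v|t)$. Draw $u^n(m_0,m_1,k,l)$ from $p(u|a,v)$. Each $u^n$ determines its parent codewords, and has the product law with letter distribution

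$$q=p(t)p(a|t)p(v|t)p(u|a,v).$$

*Reconstruction.* The action sequence is $a^n(M_0,M_1)$. The function $\psi$ first decodes $M_0$ from $S^n$. By $T-A-S$ and the choice of $R_0$, this succeeds with probability tending to one. We may therefore analyze the system in which $\psi$ is given $M_0$.

Next, $\psi$ selects $k$ by rejection sampling. Let

$$\imath=\log\frac{p(v^n|t^n,s^n)}{p(v^n|t^n)},\qquad\omega=n(I(V;S|T)+\delta).$$

The codewords $v^n(M_0,k)$ are examined in order. Each is accepted with probability $2^{\imath-\omega-1}$ if $\imath\le\omega$, and is rejected otherwise. The output of $\psi$ is $\phi$ applied letterwise to the first accepted codeword.

By the law of large numbers and the choice of $R_k$, some codeword is accepted with probability tending to one. Its conditional law is $p(v^n|t^n,s^n)$ conditioned on $\imath\le\omega$. Each rejected codeword has conditional density at most 2 with respect to its original law.

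*Encoding.* The encoder repeats this computation. It selects $l$ by the same rule, with target $p(u^n|a^n,v^n,s^n)$, and draws $X^n$ from $p(x|u,s)$. By $V-(T,S)-A$, the law of the selected sequences together with $(S^n,X^n,Y^n)$ approaches the desired i.i.d. law in total variation.

*Decoding.* Let $I_0=I(A;V|T)$. The decoder looks for a tuple $(m_0,m_1,k,l)$ such that

$$\log\frac{p(u^n|b^n,y^n)}{q(u^n|b^n)}>n\big(I(U;Y|B)+I_0-\delta\big)$$

for each of $B=\emptyset,\ T,\ V$ and $(A,T)$. It outputs $(m_0,m_1)$ and $\phi(v^n(m_0,k))$.

For these four choices, $B$ has the same law under $p$ and $q$. Under the i.i.d. law, the left-hand side thus has mean $n(I(U;Y|B)+I_0)$. The true tuple passes all tests with probability tending to one.

A tuple with wrong $(m_0,m_1,k)$ shares with the true one the codewords corresponding to one of these choices of $B$. Given all the true sequences, its law is at most $2q(u^n|b^n)$, since it involves at most one rejected codeword. By Markov's inequality, it passes with probability at most $2\cdot2^{-n(I(U;Y|B)+I_0-\delta)}$. The union bound gives the following sufficient conditions.

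| Wrong indices | Condition |
|---|---|
| $m_0$ | $R+R_k+R_l<I(U;Y)+I_0-\delta$ |
| $m_1$ and $k$, but not $m_0$ | $R_1+R_k+R_l<I(U;Y\mid T)+I_0-\delta$ |
| $m_1$, but not $m_0$ or $k$ | $R_1+R_l<I(U;Y\mid V)+I_0-\delta$ |
| $k$, but not $m_0$ or $m_1$ | $R_k+R_l<I(U;Y\mid A,T)+I_0-\delta$ |

The two Markov chains imply

$$I(V;S|T)+I(U;S|A,V)=I_0+I(U;S|A).$$

Up to multiples of $\delta$, the four conditions therefore read

$$R<I(A;S)+\Delta_0,\qquad R_1+I(T;S)<I(A;S)+\Delta(T),$$

$$R_1+I(T;S)<I(A;S)+\Delta(V),\qquad0<\Delta(A,T).$$

The second and third are not needed if $R_1=0$; otherwise $R_1+I(T;S)\le R+\delta$. The fourth is not needed if $V=T$. So all required conditions hold under (2) for small $\delta$.

With probability tending to one, there is then no error or disagreement, and the empirical cost and distortion are within $\delta$ of their targets. Fixing a good realization of the codebook and of the auxiliary randomness gives a deterministic code. For message-aided codes, give $M$ to $\psi$ and take $R_0=R$. Only the first and fourth conditions remain.

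The argument uses only the law of large numbers for information densities. It therefore applies to jointly Gaussian variables with $I(U;S)<\infty$ and linear $\phi$. In that case, replace by zero any action, input or estimate sequence whose empirical power exceeds its nominal value by more than $\delta$. This changes the system only on an event of vanishing probability. It enforces the power constraints and makes the distortion uniformly integrable. ∎

## Appendix B: Proof of Proposition 3

Let $K$ be the output of $\psi$. By Fano's inequality, $H(M,K|Y^n)\le n\delta(\epsilon)$. For later use, let $\tilde S^n$ be the output of any memoryless channel with input $S^n$, with noise independent of everything else. For the present proposition, $\tilde S^n=S^n$.

Let $Q$ be uniform on $[1,n]$ and independent of all other variables. Define

$$V=(K,Y^{Q-1},\tilde S_{Q+1}^n,Q),\qquad U=(M,V),$$

and let $(A,S,\tilde S,X,Y)$ be the variables at time $Q$. Then $A$ is a function of $U$. Write $f(B)=H(\tilde S|B)-H(Y|B)$.

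Telescoping the sequence $H(Y^{i-1},\tilde S_i^n|K)$, and likewise with $(M,K)$ in place of $K$, gives Csiszár's identities

$$H(\tilde S^n|K)-H(Y^n|K)=nf(V),\qquad H(\tilde S^n|M,K)-H(Y^n|M,K)=nf(U).\tag{10}$$

For both types of code, we have

$$\begin{aligned}nR=H(M,K)-H(K|M)&\overset{(a)}\le I(M,K;Y^n)-I(K;\tilde S^n|M)+n\delta(\epsilon)\\&\overset{(b)}\le n\big[H(Y)-H(\tilde S|A)+f(U)+\delta(\epsilon)\big],\end{aligned}\tag{11}$$

and

$$\begin{aligned}0\le H(K|M)-I(K;\tilde S^n|M)&\overset{(a)}\le I(K;Y^n|M)-I(K;\tilde S^n|M)+n\delta(\epsilon)\\&\overset{(b)}\le n\big[H(Y|A)-H(\tilde S|A)+f(U)+\delta(\epsilon)\big].\end{aligned}\tag{12}$$

In both chains, (a) uses Fano's inequality. Step (b) uses (10), the equality $H(\tilde S^n|M)=nH(\tilde S|A)$, and the fact that conditioning reduces entropy.

For state-only codes, we also have

$$\begin{aligned}nR&\le I(M;K)+I(M;Y^n|K)+n\delta(\epsilon)\\&=I(M;K,\tilde S^n)+I(M;Y^n|K)-I(M;\tilde S^n|K)+n\delta(\epsilon)\\&\overset{(c)}\le n\big[I(A;S)+f(U)-f(V)+\delta(\epsilon)\big].\end{aligned}\tag{13}$$

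Step (c) uses (10) and the Markov chain $M-S^n-(K,\tilde S^n)$, which gives $I(M;K,\tilde S^n)\le I(M;S^n)\le nI(A;S)$. This is the only place where the state-only constraint is used.

For $\tilde S=S$ we have $\Delta(B)=f(U)-f(B)$, so (11)–(13) give (3) up to $\delta(\epsilon)$. The cost is at most $\Gamma+\epsilon$. With $\phi(V)=K_Q$, the distortion is at most $D+\epsilon+\epsilon D_{max}$.

By Carathéodory's theorem, $V$ can be restricted to $N_0+2$ values while preserving $p(a,s,x)$, $f(V)$ and the distortion, and without decreasing $f(U)$. For each $v$, the variable $U$ can then be restricted to $N_0$ values while preserving $p(a,s,x|v)$, again without decreasing $f(U)$. Compactness allows us to let $\epsilon\to0$. ∎

## Appendix C: Proof of the Converse in Proposition 9

Fix $\eta>0$, and let $\tilde S=S+Z'$ with independent $Z'\sim\mathcal N(0,\eta)$. Write $\ell(x)=\frac12\log(2\pi ex)$. A *chain* is a triple of $2\times2$ matrices $\Sigma_0\succeq\Sigma_1\succeq\Sigma_2\succeq0$. For a chain, set

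$$d_j=(\Sigma_j)_{11}\quad(j=1,2),\qquad\nu_j=\mathbf 1^T\Sigma_j\mathbf 1+\sigma_Z^2\quad(j=0,1,2).$$

We use the following result [12, Theorem 2 and Corollaries 1–2, in the arXiv numbering]. Let $\mathbf Y_1,\mathbf Y_2$ be outputs of vector Gaussian channels with input $\mathbf X$, invertible gain matrices and standard noise. Let $\lambda_1,\lambda_2>0$, $\lambda_0>\lambda_1+\lambda_2$ and $\alpha\in[0,1]$. Consider all $(U,\mathbf X)$ independent of the noise, with $\mathrm E[\mathbf X\mathbf X^T]\preceq\Sigma_0$, and all functions $V$ of $U$. Then

$$\begin{aligned}&\lambda_1I(\mathbf X;\mathbf Y_1|U)-(\lambda_1+\lambda_2)I(\mathbf X;\mathbf Y_2|U)\\&\quad-\lambda_0\alpha I(\mathbf X;\mathbf Y_1|V)+\big(\lambda_1+\lambda_2-\lambda_0(1-\alpha)\big)I(\mathbf X;\mathbf Y_2|V)\end{aligned}\tag{14}$$

is maximized by jointly Gaussian variables, whose conditional covariances given $V$ and $U$ form a chain with $\Sigma_0$.

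This result bounds weighted sums. We need a single chain that bounds five quantities at once, which the next lemma provides. Its proof applies the rotation idea of [12] to two different Gaussian laws.

**Lemma 13.** *Let $(S,X)$ have second-moment matrix at most $\Sigma_0$, let $(U,S,X)$ be independent of $(Z,Z')$, and let $V$ be a function of $U$. Put $a_1=h(\tilde S|V)$, $b_1=h(Y|V)$, $a_2=h(\tilde S|U)$, $b_2=h(Y|U)$, and*

$$F=\big(a_2-b_2,\ \ a_2-b_2-a_1+b_1,\ \ -b_2,\ \ -b_2-a_1+b_1,\ \ -a_1\big).$$

*Then there is a chain starting at $\Sigma_0$ such that $F$ is componentwise at most its Gaussian value, obtained by setting $a_j=\ell(d_j+\eta)$ and $b_j=\ell(\nu_j)$.*

*Proof:* Let $\mathcal G$ be the set of vectors dominated by the Gaussian value of some chain starting at $\Sigma_0$. It is closed, because these chains form a compact set.

*Weighted sums.* Let $\mu_1,\dots,\mu_5>0$. Up to an additive constant, $\sum_i\mu_iF_i$ is (14) for the input $\mathbf X=(S,X)$ and the outputs $\tilde S$ and $Y$, with

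$$\lambda_1=\mu_1+\mu_2,\quad\lambda_2=\mu_3+\mu_4,\quad\lambda_0=\sum_i\mu_i,\quad\lambda_0\alpha=\mu_2+\mu_4+\mu_5.$$

To make the gains invertible, give each receiver a second output, equal to $\zeta X$ plus independent standard noise. This changes each mutual information by at most $\frac12\log(1+\zeta^2(\Sigma_0)_{22})$. Letting $\zeta\to0$, we see that $\sum_i\mu_iF_i$ is at most its maximum over $\mathcal G$. By continuity, this holds for all $\mu_i\ge0$. By the separating hyperplane theorem, it remains to prove that $\mathcal G$ is convex.

*Convexity.* Represent each $\Sigma_j$ by the corresponding covariance matrix $L_j$ of $(\tilde S,Y)$. Chains then correspond exactly to

$$L_0\succeq L_1\succeq L_2\succeq\mathrm{diag}(\eta,\sigma_Z^2),$$

and $a_j,b_j$ are the values of $\ell$ at the diagonal entries of $L_j$. For positive definite $L',L''$, put $\bar L=(L'+L'')/2$ and $\Xi=(L'-L'')/2$. Define

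$$L^{(k)}=\bar L-\Xi\,\mathbf e_k\mathbf e_k^T\,\Xi/\bar L_{kk},\qquad k=1,2.$$

If $\xi',\xi''$ are independent Gaussian vectors with covariances $L',L''$, then $L^{(k)}$ is the covariance of $(\xi'+\xi'')/\sqrt2$ given the $k$th entry of $\xi'-\xi''$. It is therefore nondecreasing in $(L',L'')$, and equals $L'$ when $L'=L''$. Applied level by level, this operation maps a pair of chains to a pair of chains with the same $L_0$.

A direct calculation gives

$$L^{(1)}_{kk}L^{(2)}_{kk}=L'_{kk}L''_{kk}\Big(1-\frac{\Xi_{12}^2}{\bar L_{11}\bar L_{22}}\Big),\qquad k=1,2.$$

Thus the sums over the pair of $a_j$ and of $b_j$ decrease by the same nonnegative amount. Consequently, no component of the sum of the two Gaussian values decreases. Moreover, the total trace strictly decreases unless the two chains coincide.

Now fix two chains. Among all pairs whose summed Gaussian value dominates theirs, choose one of least total trace, which exists by compactness. Its two chains must coincide. Hence $\mathcal G$ is midpoint convex and, being closed, is convex. ∎

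*Single-letter bounds.* Take a code of rate $R\ge0$. We first make the estimate finite-valued. The ball of radius $\sqrt{n/\epsilon}$ in $\mathbb R^n$ has a $\sqrt n\,\epsilon$-net with at most $(1+2\epsilon^{-3/2})^n$ points. Let $\pi$ map the ball to nearest net points and its complement to zero. Set $K=\pi(\psi)$.

Since $\Pr[K\ne\pi(\hat S^n)]\le\epsilon$, Fano's inequality again gives $H(M,K|Y^n)\le n\delta(\epsilon)$. Thus (11) and (12) hold with differential entropies, and so does (13) for state-only codes. In these bounds,

$$h(\tilde S|A)=\ell(\sigma_W^2+\eta),\qquad I(A;S)\le C_A+\delta(\epsilon).$$

Let $\mathcal B$ be the event that $\psi\ne\hat S^n$ or that $\hat S^n$ lies outside the ball. By Markov's inequality, $\beta=\Pr[\mathcal B]=O(\epsilon)$. We have

$$\mathrm E\big[\|\tilde S^n-K\|^2;\mathcal B^c\big]\le n(D+\eta+\delta(\epsilon)),\qquad\mathrm E\|\tilde S^n\|^2\le n(d_0+\eta+\epsilon).$$

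Conditioning on the indicator of $\mathcal B$ and using the maximum entropy bound, we obtain

$$\begin{aligned}h(\tilde S|V)\le\tfrac1nh(\tilde S^n|K)&\le\tfrac1n+(1-\beta)\,\ell\Big(\frac{D+\eta+\delta(\epsilon)}{1-\beta}\Big)+\beta\,\ell\Big(\frac{d_0+\eta+\epsilon}\beta\Big)\\&\le\ell(D+\eta)+\delta(\epsilon).\end{aligned}\tag{15}$$

Let $\Sigma_0$ be the second-moment matrix of $(S,X)$, with its $(1,1)$ entry raised to $d_0+\epsilon$. Then $h(Y)\le\ell(\nu_0)$.

*A chain for (7).* Suppose that the code is state-only, and apply Lemma 13. The fifth component and (15) give

$$\ell(d_1+\eta)\le\ell(D+\eta)+\delta(\epsilon).$$

Since $A$ is a function of $U$, we have $a_2\le\ell(\sigma_W^2+\eta)$. The first four components therefore give

$$f(U)\le\tfrac12\log\frac{\min\{d_2,\sigma_W^2\}+\eta}{\nu_2},$$

$$f(U)-f(V)\le\tfrac12\log\frac{(\min\{d_2,\sigma_W^2\}+\eta)\,\nu_1}{\nu_2\,(d_1+\eta)}.$$

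If $d_2>\sigma_W^2$, scale $\Sigma_2$ down until $d_2=\sigma_W^2$. This preserves the chain and does not increase $\nu_2$. So we may assume $d_2\le\sigma_W^2$, and (11) and (13) become

$$R\le\tfrac12\log\frac{\nu_0(d_2+\eta)}{\nu_2(\sigma_W^2+\eta)}+\delta(\epsilon),\tag{16}$$

$$R\le C_A+\tfrac12\log\frac{\nu_1(d_2+\eta)}{\nu_2(d_1+\eta)}+\delta(\epsilon).\tag{17}$$

*A chain for (6).* Now allow either type of code. Let $X'$ be the residual of the least-squares regression of $X$ on $A$, and let $\Sigma_1$ be the second-moment matrix of $(W,X')$. Both $W$ and $X'$ are orthogonal to $A$. Hence $\Sigma_1\preceq\Sigma_0$, $d_1=\sigma_W^2$ and $h(Y|A)\le\ell(\nu_1)$.

Subtracting functions of $A$ does not change entropies conditioned on $U$. Apply Lemma 13 to $(W,X')$, with $\Sigma_1$ in place of $\Sigma_0$ and with $V=U$. Its first and fifth components, together with $h(\tilde S|U)\le h(\tilde S|V)$ and (15) for the original $V$, give a matrix $0\preceq\Sigma_2\preceq\Sigma_1$ such that

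$$f(U)\le\tfrac12\log\frac{d_2+\eta}{\nu_2},\qquad\ell(d_2+\eta)\le\ell(D+\eta)+\delta(\epsilon).$$

For this chain, (11) again gives (16), and (12) gives

$$0\le\tfrac12\log\frac{\nu_1(d_2+\eta)}{\nu_2(\sigma_W^2+\eta)}+\delta(\epsilon).\tag{18}$$

*From chains to layerings.* Let $\epsilon\to0$ and then $\eta\to0$, along subsequences on which the matrices converge. In both constructions, (16) and $R\ge0$ force $d_2>0$ in the limit.

For a limiting chain, put $\Sigma_3=0$ and $E_j=\Sigma_j-\Sigma_{j+1}\succeq0$. Define

$$s_j=\sqrt{(E_j)_{11}},\qquad x_j=\sqrt{\mathbf 1^TE_j\mathbf 1}-s_j.$$

The triangle inequality gives $x_j^2\le(E_j)_{22}$, so $\sum_jx_j^2\le P_X$. We thus obtain a layering with the same $d_j$ and $\nu_j$ as the chain. In the limit, (16) reads

$$R\le C_A+\tfrac12\log(r_0/r_2).$$

The first construction has $d_1\le D$ and $d_2\le\sigma_W^2$. Together with (17), this gives $R\le R_s(D)$ for state-only codes. The second has $d_1=\sigma_W^2$, $d_2\le D$ and, by (18), $r_1\ge r_2$. Hence (6) is feasible and $R\le R_m(D)$ for both types of code. ∎
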